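\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}{Example}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\wt}[1]{\mathrm{wt}(#1)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
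\newcommand{\Wf}{W_{\mathrm{free}}}

\begin{document}

\title{\Large\bf On Exactly Achievable Error Rates for Classical and Quantum Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bit error rate of a convolutional code (CC) is usually estimated by the transfer function bound, which may diverge and rests on an enumerator that has no MacWilliams identity. We ask whether an error rate can instead be read from the spectrum of the weight adjacency matrix (WAM).
We first show that every linear block code, on any binary-input memoryless channel or on a $q$-ary symmetric channel, has a randomized decoder whose error pattern is the codeword $\bfe$ with probability exactly proportional to $\beta^{\wt{\bfe}}$, where $\beta$ is the Bhattacharyya parameter. Hence the union--Bhattacharyya bound for any linear function of the codeword may be divided by the weight generating function of the code.
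For a delay-free convolutional encoder and $\beta>0$, the decoder runs in time linear in the length, and its limiting error rate is a logarithmic derivative of the Perron eigenvalue of the input-output WAM. This rate is finite and strictly below the Bhattacharyya form of the transfer function bound. For dual pairs of minimal systematic encoders it obeys a MacWilliams identity.
Finally, on the depolarizing channel every stabilizer code, including degenerate and entanglement-assisted ones, has a recovery that reproduces exactly the logical channel obtained by post-selection at a higher noise rate. We determine the distribution of logical errors of quantum convolutional codes under this recovery.
\end{abstract}

\section{Introduction}

Weight generating functions enter the error analysis of a code mainly through union bounds. A codeword of weight $w$ is mistaken for the zero word with probability at most $\beta^w$, where $\beta$ is the Bhattacharyya parameter of the channel, and these estimates are added up.

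For convolutional codes (CCs) with $k$ input symbols per step, this gives Viterbi's \emph{transfer function bound} on the bit error rate (BER) \cite{Vit71},
\begin{align}
P_b\leq \frac1k\left.\frac{\partial \Wf(x,\beta,1)}{\partial x}\right|_{x=1}. \label{eq:viterbi}
\end{align}
Here $\Wf(x,y,D)$ is the free-distance enumerator, which records the input weight, output weight and length of each error event. The series may diverge when the noise is large. The exact BER of Viterbi decoding has been found for small codes \cite{Best95,BHJK12}, but it requires a Markov chain on the metric states of the decoder. Many refinements of the union bound are surveyed in \cite{SS06}.

Shearer and McEliece showed that free-distance enumerators have no MacWilliams identity \cite{SM77}. The weight adjacency matrix (WAM) does have one \cite{GLS09}, and Lai, Hsieh, and Lu extended it to the input-parity WAMs of systematic encoders \cite{LHL16}. To estimate the BER, however, they return to $\Wf$ and (\ref{eq:viterbi}). Apart from a scalar and a change of variables, their identity is a similarity of matrices, so it relates the eigenvalues of the two WAMs. This suggests a question: \emph{is there an error rate that can be read from the eigenvalues of the WAM?} The largest eigenvalue is known to govern the growth of weight distributions \cite{STU02}. Forney argued that tail-biting weight distributions estimate performance as well as $\Wf$ when multiple error events are negligible, and he suggested a Perron--Frobenius analysis without carrying it out \cite{For10}.

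We answer the question with an equality. Let $\lambda(x,y)$ be the Perron eigenvalue of the input-output WAM of a delay-free encoder. On any binary-input memoryless channel or $q$-ary symmetric channel with $\beta>0$, we construct a decoder whose limiting error rate is exactly
\begin{align}
\frac1k\left.\frac{\partial \log\lambda(x,\beta)}{\partial x}\right|_{x=1}. \label{eq:main}
\end{align}
This number is finite, is strictly smaller than the right side of (\ref{eq:viterbi}), and has a MacWilliams identity in the systematic setting of \cite{LHL16}. The decoder is not optimal, so (\ref{eq:main}) is an upper bound for symbolwise maximum a posteriori (MAP) decoding. We do not claim it for the Viterbi decoder. Nor do we claim that it improves on bounds that use exact pairwise error probabilities or Gallager's method.

The formula comes from a theorem on block codes. The receiver first \emph{adds} noise on the support of a random codeword, and then samples from the square root of the likelihood. The resulting error pattern is distributed exactly according to the terms of the weight generating function. Sampling from a modified likelihood is a known device \cite{SMG15}. The closest earlier result is due to Nishimori \cite{Nis26}, who showed that a spin glass with specially correlated disorder reduces exactly to the pure Ising model. For the cut code of a graph, his computation is the second half of our proof. The new step is that a receiver can produce this correlated disorder from independent noise, without knowing what was sent.

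Recently Hassani, Kudekar, Mondelli, and Urbanke proved that, among binary-input symmetric channels with a given $\beta$, the erasure channel maximizes the conditional entropy and the block error probability of every binary linear code \cite{HKMU26}. For block errors on those channels, their bound is stronger than ours. For the bit error averaged over all coordinates, they compare with an erasure probability $v>\beta$ at the cost of a factor $1/(v-\beta)$, and they leave individual bits open. Our results apply to each symbol separately, and to any quotient of the code.

Quotients are what quantum codes require, since errors that differ by a stabilizer are equivalent. A standard treatment of degeneracy is a union bound over irreducible logical operators \cite{DKLP02,DKP15}. Our error probability never exceeds the Bhattacharyya form of that bound, and it can tend to zero while that bound tends to infinity. On the depolarizing channel the fidelity of our recovery is a ratio of Shor--Laflamme enumerators \cite{SL97}. The result carries over to the entanglement-assisted quantum convolutional codes (EA-QCCs) of \cite{PTO09,WHB14,LHL16}.

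The decoder is constructed and analyzed for block codes in Sec.~II. Sec.~III derives (\ref{eq:main}), compares it with (\ref{eq:viterbi}), and gives its MacWilliams identity. Quantum codes are treated in Sec.~IV, and Sec.~V concludes.

\section{Weight Generating Functions as Error Distributions}

\subsection{Admissible Channels and the Resampling Decoder}

Let $\cA$ be an abelian group of order $q\geq2$. A \emph{code} is a subgroup $\cC$ of $\cA^n$. A channel is given by transition probabilities $V(r|a)$ with $a\in\cA$. We take output alphabets to be finite. For a binary-input channel with a general output, such as the Gaussian channel, sums should be read as integrals.

\begin{definition}\label{def:adm}
A channel $V$ is \emph{admissible} if for each $d\in\cA$ there are a number $\beta(d)\geq0$ and a channel $K_d$ from the output alphabet to itself such that
\begin{align}
\sqrt{V(z|a)V(z|a+d)}=\beta(d)\sum_r V(r|a)K_d(z|r) \label{eq:adm}
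\end{align}
for all $a$ and $z$.
\end{definition}

The point is that $K_d$ does not depend on $a$. Summing (\ref{eq:adm}) over $z$ gives
\begin{align}
\beta(d)=\sum_z\sqrt{V(z|a)V(z|a+d)}\leq 1, \label{eq:beta}
\end{align}
so $\beta(d)$ is a Bhattacharyya coefficient. We have $\beta(0)=1$ and take $K_0$ to be the identity. If $\beta(d)$ is the same for all $d\neq0$, we denote this value by $\beta$.

The \emph{$q$-ary symmetric channel} turns a symbol into each of the other $q-1$ symbols with probability $\epsilon$. We always assume $0<\epsilon<1/q$.

\begin{lemma}\label{lem:channels}
The following channels are admissible.
\begin{enumerate}
\item Every binary-input channel, symmetric or not.
\item The $q$-ary symmetric channel, with
\begin{align}
\beta=2\sqrt{\epsilon(1-(q-1)\epsilon)}+(q-2)\epsilon. \label{eq:qsc}
\end{align}
\item Additive noise on $\mF_2^2$ with positive probabilities $p_0,\dots,p_3$, where $p_0$ belongs to zero, provided that
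\begin{align}
\frac{|\sqrt{p_0p_i}-\sqrt{p_jp_l}|}{\sqrt{p_0p_i}+\sqrt{p_jp_l}}\leq|p_0+p_i-p_j-p_l| \label{eq:pauli}
\end{align}
whenever $\{i,j,l\}=\{1,2,3\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) For $d=1$ the left side of (\ref{eq:adm}) does not depend on $a$. Take $K_1(z|r)=\sqrt{V(z|0)V(z|1)}/\beta$, or any $K_1$ if $\beta=0$.

2) We have $V(z|a)=P(z-a)$ with $P(e)=\epsilon+(1-q\epsilon)\delta_{e,0}$. For $d\ne0$, the function $Q_d(e)=\sqrt{P(e)P(e-d)}/\beta$ is a probability distribution. It satisfies $Q_d\geq\epsilon$, because $P\geq\epsilon$ and $\beta\leq1$. Hence $\nu_d=(Q_d-\epsilon)/(1-q\epsilon)$ is also a probability distribution, and
\[
P*\nu_d=\epsilon+(1-q\epsilon)\nu_d=Q_d .
\]
Let $K_d$ add independent noise with distribution $\nu_d$.

3) Let $d$ be the element with probability $p_i$. Let $\theta'$ and $\theta$ be the left and right sides of (\ref{eq:pauli}) without the absolute values. The channel $K_d$ keeps the coset $r+\{0,d\}$ with probability $(1+\theta'/\theta)/2$, read as $1/2$ if $\theta=0$, and otherwise passes to the other coset. It outputs a uniform element of the chosen coset. Then $z-a$ equals each of $0,d$ with probability $(1+\theta')/4$, and each other element with probability $(1-\theta')/4$. This is (\ref{eq:adm}) with $\beta(d)=2\sqrt{p_0p_i}+2\sqrt{p_jp_l}$.
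\end{proof}

For fixed ratios $p_1:p_2:p_3$, condition (\ref{eq:pauli}) holds once $p=1-p_0$ is small, since its two sides are $1-\Theta(\sqrt p)$ and $1-\Theta(p)$.

Now let the symbols of $\bfa\in\cA^n$ pass independently through an admissible channel, and write $V(\bfr|\bfa)=\prod_jV(r_j|a_j)$. For $\cB\subset\cA^n$ put
\begin{align*}
\beta(\bfb)&=\prod_{j=1}^n\beta(b_j),\qquad g_\cB(\beta)=\sum_{\bfb\in\cB}\beta(\bfb),\\
\Phi_\cB(\bfz)&=\sum_{\bfb\in\cB}\sqrt{V(\bfz|\bfb)}.
\end{align*}
In cases 1) and 2) of Lemma~\ref{lem:channels}, $g_\cB$ is the Hamming weight generating function $g_\cB(y)=\sum_{\bfb\in\cB}y^{\wt{\bfb}}$ at $y=\beta$.

\begin{definition}\label{def:dec}
Given the received word $\bfr$, the \emph{resampling decoder} of $\cC$ performs three steps.
\begin{enumerate}
\item Draw $\bfc\in\cC$ with probability $\beta(\bfc)/g_\cC(\beta)$, independently of the transmission.
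\item Pass each $r_j$ independently through $K_{c_j}$, and call the resulting word $\bfz$.
\item Output $\hat\bfa\in\cC$ with probability $\sqrt{V(\bfz|\hat\bfa)}/\Phi_\cC(\bfz)$.
\end{enumerate}
\end{definition}

On the binary symmetric channel, Step 2 overwrites the received bits on the support of $\bfc$ with fair coin flips.

\begin{lemma}\label{lem:z}
If any $\bfa\in\cA^n$ is sent, then after Steps 1 and 2,
\begin{align}
\Pr(\bfz|\bfa)=\frac{\sqrt{V(\bfz|\bfa)}\,\Phi_{\bfa+\cC}(\bfz)}{g_\cC(\beta)}. \label{eq:z}
\end{align}
\end{lemma}
\begin{proof}
The product of (\ref{eq:adm}) over the coordinates reads
\[
\beta(\bfc)\Pr(\bfz|\bfa,\bfc)=\sqrt{V(\bfz|\bfa)V(\bfz|\bfa+\bfc)}.
\]
Sum over $\bfc\in\cC$ and divide by $g_\cC(\beta)$.
\end{proof}

\begin{theorem}\label{thm:exact}
On an admissible channel, the resampling decoder of any code $\cC$ satisfies
\begin{align}
\Pr(\hat\bfa=\bfa+\bfe\,|\,\bfa)=\frac{\beta(\bfe)}{g_\cC(\beta)}\qquad\text{for all }\bfa,\bfe\in\cC. \label{eq:exact}
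\end{align}
\end{theorem}
\begin{proof}
Since $\bfa+\cC=\cC$, Lemma~\ref{lem:z} shows that $\Phi_\cC(\bfz)>0$ almost surely, so Step 3 is well defined. The left side of (\ref{eq:exact}) is
\begin{align*}
&\sum_{\bfz:\,\Phi_\cC(\bfz)>0}\frac{\sqrt{V(\bfz|\bfa)}\,\Phi_\cC(\bfz)}{g_\cC(\beta)}\cdot\frac{\sqrt{V(\bfz|\bfa+\bfe)}}{\Phi_\cC(\bfz)}\\
&\quad\stackrel{(a)}{=}\frac1{g_\cC(\beta)}\sum_{\bfz}\sqrt{V(\bfz|\bfa)V(\bfz|\bfa+\bfe)}
\stackrel{(b)}{=}\frac{\beta(\bfe)}{g_\cC(\beta)},
\end{align*}
where $(a)$ holds because $\Phi_\cC(\bfz)=0$ implies $V(\bfz|\bfa)=0$, and $(b)$ is (\ref{eq:beta}).
\end{proof}

\subsection{Error Probabilities for Symbols and Cosets}

Fix a subgroup $\cC_0$ of $\cC$. Suppose that $\bfa$ is uniform on $\cC$ and that the receiver wants only the coset $\bfa+\cC_0$. For example, $\cC_0$ may consist of the codewords in which one given information symbol is zero. Let $P^*$ be the least possible error probability, and define
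\begin{align}
\pi(\beta)=\frac{g_{\cC\setminus\cC_0}(\beta)}{g_\cC(\beta)}=1-\frac{g_{\cC_0}(\beta)}{g_\cC(\beta)}. \label{eq:pi}
\end{align}
The numerator $g_{\cC\setminus\cC_0}(\beta)$ alone is the union--Bhattacharyya bound. For $s\in\cC/\cC_0$, let $V_s$ be the distribution of the received word when a uniform element of $s$ is sent.

\begin{theorem}\label{thm:coset}
On an admissible channel, the resampling decoder returns a wrong coset with probability exactly $\pi(\beta)$. Moreover, for all $s,t\in\cC/\cC_0$,
\begin{align}
\sum_\bfr\sqrt{V_s(\bfr)V_t(\bfr)}\leq\frac{g_{t-s}(\beta)}{g_{\cC_0}(\beta)}, \label{eq:cosetB}
\end{align}
and
\begin{align}
P^*\leq\min\left\{\pi(\beta),\ \frac{\pi(\beta)}{2(1-\pi(\beta))}\right\}. \label{eq:Pstar}
\end{align}
\end{theorem}
\begin{proof}
The first claim follows by summing (\ref{eq:exact}) over $\bfe\notin\cC_0$. It implies $P^*\leq\pi(\beta)$.

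Next apply Steps 1 and 2 with $\cC_0$ in place of $\cC$. Averaging (\ref{eq:z}) over $\bfa\in s$ shows that they transform $V_s$ into
\[
\widetilde V_s(\bfz)=\frac{\Phi_s(\bfz)^2}{|\cC_0|\,g_{\cC_0}(\beta)}.
\]
Therefore, by (\ref{eq:beta}),
\[
\sum_\bfz\sqrt{\widetilde V_s(\bfz)\widetilde V_t(\bfz)}
=\frac{\sum_{\bfa\in s,\,\bfb\in t}\beta(\bfb-\bfa)}{|\cC_0|\,g_{\cC_0}(\beta)}
=\frac{g_{t-s}(\beta)}{g_{\cC_0}(\beta)}.
\]
By the Cauchy--Schwarz inequality, passing two distributions through the same channel cannot decrease their Bhattacharyya coefficient. This proves (\ref{eq:cosetB}). Finally, if there are $M$ cosets, then
\begin{align*}
P^*&=\frac1M\sum_\bfr\Big(\sum_sV_s(\bfr)-\max_sV_s(\bfr)\Big)\\
&\leq\frac1{2M}\sum_\bfr\sum_{s\neq t}\sqrt{V_s(\bfr)V_t(\bfr)}
\leq\frac{g_{\cC\setminus\cC_0}(\beta)}{2g_{\cC_0}(\beta)},
\end{align*}
where the pairs $(s,t)$ are ordered. This is the second bound in (\ref{eq:Pstar}).
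\end{proof}

Union bounds are commonly improved by dropping redundant codewords. Following \cite{DKP15}, call a nonzero codeword \emph{irreducible} if it is not the sum of two nonzero codewords with disjoint supports. The division in (\ref{eq:pi}) does at least as well, and it does not require finding these words.

\begin{proposition}\label{prop:irr}
We have $\pi(\beta)\leq\sum_\bfc\beta(\bfc)$, where $\bfc$ runs over the irreducible codewords outside $\cC_0$.
\end{proposition}
\begin{proof}
Every $\bfe\in\cC\setminus\cC_0$ is a sum of irreducible codewords with disjoint supports, and one of them, say $\bfc$, lies outside $\cC_0$. Then $\beta(\bfe)=\beta(\bfc)\beta(\bfe-\bfc)$, and the pair $(\bfc,\bfe-\bfc)$ determines $\bfe$. Hence $g_{\cC\setminus\cC_0}(\beta)\leq g_\cC(\beta)\sum_\bfc\beta(\bfc)$.
\end{proof}

The function $\pi$ also gives a lower bound, and its argument in the upper bound is the best possible.

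\begin{proposition}\label{prop:lower}
On the $q$-ary symmetric channel,
\begin{align}
\pi(\tau)\leq P^*\leq\pi(\beta),\qquad \tau=\frac{\epsilon}{1-(q-1)\epsilon}. \label{eq:sandwich}
\end{align}
For each $0<y<\beta$ there is a pair $\cC_0\subset\cC$ with $P^*>\pi(y)$.
\end{proposition}
\begin{proof}
Generate the additive noise by putting each position in a set $\cE$ with probability $q\epsilon$, and then choosing a uniform word supported in $\cE$. Let $\cC(\cE)$ and $\cC_0(\cE)$ be the subgroups of words supported in $\cE$. Put
\[
f(\cE)=1-\frac{|\cC_0(\cE)|}{|\cC(\cE)|},\qquad h(\cE)=\frac{|\cC(\cE)|}{q^{|\cE|}}.
\]
An optimal receiver who is also told $\cE$ errs with probability $f(\cE)$, so $P^*\geq\mE f$. The function $f$ is nondecreasing, since $|\cC(\cE)|/|\cC_0(\cE)|$ is the order of the image of $\cC(\cE)$ in $\cC/\cC_0$. The function $h$ is nonincreasing, since one more position multiplies $|\cC(\cE)|$ by at most $q$. Harris's inequality for product measures \cite{Har60} gives $\mE f\geq\mE[fh]/\mE h$. Now $\mE h$ and $\mE[fh]$ are the probabilities that the noise lies in $\cC$ and in $\cC\setminus\cC_0$. A noise word $\bfe$ has probability proportional to $\tau^{\wt{\bfe}}$, so their ratio is $\pi(\tau)$.

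For the last claim, take the repetition code of length $n$ and $\cC_0=\{\zero\}$. Then $\pi(y)\leq(q-1)y^n$. On the other hand, $P^*$ is at least $2/q$ times the error probability of the best test between two equally likely codewords. By Chernoff's theorem \cite{Che52}, the $n$th root of the latter tends to $\min_{0\leq\alpha\leq1}\sum_zV(z|0)^\alpha V(z|d)^{1-\alpha}$, where $d\ne0$. This sum is convex in $\alpha$ and symmetric about $1/2$, so the minimum is $\beta$.
\end{proof}

\begin{example}\label{ex:fail}
(A hypothesis on the channel is needed.)
Let $n=1$, $\cC=\mF_2^2$, and $\cC_0=\{00,11\}$. Let the additive noise be $00$, $01$, or $10$ with probabilities $\frac12,\frac14,\frac14$. Both cosets give a uniform output, so $P^*=\frac12$. But (\ref{eq:beta}) gives $\beta(01)=\beta(10)=1/\sqrt2$ and $\beta(11)=\frac12$. Thus $\pi(\beta)=\sqrt2/(\frac32+\sqrt2)<\frac12$, and (\ref{eq:Pstar}) fails for this channel.\hfill$\Box$
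\end{example}

\begin{example}
(The Nishimori line.)
Let $\cC$ be the cut code of a finite connected graph, used on the binary symmetric channel. The posterior distribution of the vertex spins is the $\pm J$ spin glass on the Nishimori line, and the law (\ref{eq:z}) is the correlated disorder of \cite{Nis26}. Let $\mu$ be the posterior mean of $\sigma_u\sigma_v$ for two distinct vertices. The disorder-averaged correlation $[\langle\sigma_u\sigma_v\rangle]$ equals $\mE\mu^2$ \cite{Nis01}. Let $\rho\in[0,1]$ be the same correlation in the pure ferromagnet with coupling $J$ given by $e^{-2J}=\beta$. With $\cC_0$ the cuts that do not separate $u$ from $v$, inequality (\ref{eq:cosetB}) reads $\mE\sqrt{1-\mu^2}\leq(1-\rho)/(1+\rho)$. Hence
\[
[\langle\sigma_u\sigma_v\rangle]\geq1-\mE\sqrt{1-\mu^2}\geq\frac{2\rho}{1+\rho}\geq\rho .
\]
So the exact solution for correlated disorder yields a lower bound for independent disorder, on every graph.\hfill$\Box$
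\end{example}

\section{Convolutional Codes and the Perron Eigenvalue}

\subsection{The Weight Adjacency Matrix and the Exact Error Rate}

In this section the channel is either a binary-input channel with $\beta>0$, in which case $q=2$, or the $q$-ary symmetric channel. An $(n,k,m)$ convolutional encoder over $\mF_q$, with $k\geq1$, is given by
\begin{align}
\bfw_{j+1}=\bfw_jA+\bfu_jB,\qquad \bfp_j=\bfw_jC+\bfu_jE, \label{eq:state}
\end{align}
where $\bfw_j\in\mF_q^m$ is the state, $\bfu_j\in\mF_q^k$ the input, and $\bfp_j\in\mF_q^n$ the output. We assume that the encoder is \emph{delay-free}, that is, $E$ has rank $k$. It need not be minimal or noncatastrophic. Let $\Sigma$ be the set of states that can be reached from $\zero$.

\begin{definition}
The \emph{input-output WAM} $\Lambda(x,y)$ is the matrix indexed by $\Sigma$ with entries
\[
\bra{\bfw}\Lambda(x,y)\ket{\bfw'}=\sum_{\bfu:\ \bfw A+\bfu B=\bfw'}x^{\wt{\bfu}}y^{\wt{\bfw C+\bfu E}}.
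\]
\end{definition}

\begin{lemma}\label{lem:prim}
For $x,y>0$, some power of $\Lambda(x,y)$ has only positive entries.
\end{lemma}
\begin{proof}
The states reached from $\zero$ in exactly $t$ steps form a subgroup $\Sigma_t$. These subgroups increase with $t$, because the encoder can wait at $\zero$. So $\Sigma_t=\Sigma$ for some $t$. The states reached in $t$ steps from $\bfw\in\Sigma$ then form the set $\bfw A^t+\Sigma_t=\Sigma$.
\end{proof}

We use the following parts of the Perron--Frobenius theorem \cite{Sen81}. The spectral radius $\lambda(x,y)$ of $\Lambda(x,y)$ is a simple eigenvalue, and hence is analytic in $x,y>0$. It has positive left and right eigenvectors $\bra\xi$ and $\ket\eta$, which we normalize by $\langle\xi|\eta\rangle=1$, and
\begin{align}
\lim_{t\to\infty}\lambda^{-t}\Lambda^t=\ket\eta\bra\xi,\qquad \partial_x\lambda=\bra\xi\partial_x\Lambda\ket\eta. \label{eq:PF}
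\end{align}
Every proper principal submatrix has a smaller spectral radius. Define
\begin{align}
\bar\pi(y)=\frac1k\left.\frac{\partial\log\lambda(x,y)}{\partial x}\right|_{x=1}. \label{eq:pibar}
\end{align}

Let $\cC_N$ be the terminated code, formed by the outputs of the paths of length $N$ from $\zero$ to $\zero$. Its input-output weight generating function is $W_N(x,y)=\bra\zero\Lambda(x,y)^N\ket\zero$. The \emph{error rate} of a decoder is the expected fraction of the $Nk$ input symbols that it gets wrong, for a uniform codeword. For $q=2$ this is the BER. Let $P_N^*$ be the error rate of symbolwise MAP decoding.

\begin{theorem}\label{thm:cc}
For a delay-free encoder on either of the above channels, the following hold.
\begin{enumerate}
\item The resampling decoder of $\cC_N$ needs $O(Nnq^{m+k})$ arithmetic operations and random draws.
\item The number of input symbols it gets wrong has the probability generating function $W_N(x,\beta)/W_N(1,\beta)$.
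\item Its error rate tends to $\bar\pi(\beta)$ as $N\to\infty$.
\end{enumerate}
Consequently $\limsup P_N^*\leq\bar\pi(\beta)$. If $k=1$, then also $\limsup P_N^*\leq\bar\pi(\beta)/(2-2\bar\pi(\beta))$. On the $q$-ary symmetric channel, $\liminf P_N^*\geq\bar\pi(\tau)$.
\end{theorem}
\begin{proof}
Since $E$ has rank $k$, the inputs of a path from $\zero$ are linear functions of its outputs, computed step by step from (\ref{eq:state}). So codewords correspond bijectively to paths.

Steps 1 and 3 each draw a path with probability proportional to a product of branch weights. A backward recursion computes, for every time and state, the total weight of the continuations that end in $\zero$. The path is then drawn one branch at a time. There are at most $q^{m+k}$ branches per step, which gives 1).

The errors in the input symbols form the input sequence of the codeword $\hat\bfa-\bfa$. Thus 2) follows from Theorem~\ref{thm:exact}. By the same theorem, the expected number of wrong input symbols at time $j$ is
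\begin{align}
\frac{\bra\zero\Lambda^{j-1}(\partial_x\Lambda)\Lambda^{N-j}\ket\zero}{\bra\zero\Lambda^N\ket\zero}, \label{eq:local}
\end{align}
evaluated at $(1,\beta)$. By (\ref{eq:PF}) this tends to $\bra\xi\partial_x\Lambda\ket\eta/\lambda=k\bar\pi(\beta)$ as $j$ and $N-j$ tend to infinity. It always lies in $[0,k]$, so averaging over $j$ gives 3).

For the bounds on $P_N^*$, apply Theorem~\ref{thm:coset} and Proposition~\ref{prop:lower} to each input symbol, with $\cC_0$ the subgroup on which that symbol vanishes. Then use the limit of (\ref{eq:local}) at $y=\beta$ and at $y=\tau$. When $k=1$ we have $\bar\pi(\beta)<1$, because $\Lambda-\partial_x\Lambda$ at $x=1$ is nonnegative and nonzero.
\end{proof}

\subsection{Comparison with the Transfer Function Bound}

The free-distance enumerator $\Wf(x,y,D)$ is the sum of $x^iy^wD^\ell$ over all paths from $\zero$ to $\zero$ with no intermediate zero state, except the all-zero branch. Here $i$, $w$, and $\ell\geq1$ are the input weight, output weight, and length. We regard it as a power series with nonnegative coefficients, whose value may be $+\infty$.

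\begin{theorem}\label{thm:free}
The number $\delta=1/\lambda(1,\beta)$ is less than $1$ and is the unique positive solution of $\delta+\Wf(1,\beta,\delta)=1$. We have
\begin{align}
\bar\pi(\beta)&=\frac1k\,\frac{\partial_x\Wf(1,\beta,\delta)}{\delta\,\big(1+\partial_D\Wf(1,\beta,\delta)\big)} \label{eq:renorm}\\
&<\frac1k\,\partial_x\Wf(1,\beta,1). \label{eq:strict}
\end{align}
If $k=1$, then also $\bar\pi(\beta)/(1-\bar\pi(\beta))\leq\partial_x\Wf(1,\beta,1)$.
\end{theorem}
\begin{proof}
Let $\Lambda_*$ be $\Lambda$ without the row and column of $\zero$, and let $\Lambda_{00}$, $\Lambda_{0*}$, $\Lambda_{*0}$ be the other blocks. All first returns to $\zero$ are counted by
\[
R=D+\Wf=D\Lambda_{00}+D^2\Lambda_{0*}(I-D\Lambda_*)^{-1}\Lambda_{*0},
\]
where the last term is absent if $\Sigma=\{\zero\}$. The spectral radius of $\Lambda_*$ is less than $\lambda$. Hence $R$ converges, and $I-D\Lambda_*$ is invertible, near $(1,\beta,\delta)$. The Schur complement formula
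\[
\det(I-D\Lambda)=(1-R)\det(I-D\Lambda_*)
\]
then shows that
\begin{align}
R\big(x,\beta,1/\lambda(x,\beta)\big)=1 \label{eq:curve}
\end{align}
for $x$ near $1$. The solution $\delta$ is unique because $R$ is strictly increasing in $D$ where it is finite. By Lemma~\ref{lem:prim}, a branch from $\zero$ with nonzero input can be completed to a first return. So $\Wf$ and $\partial_x\Wf$ are nonzero series, and $\delta<1$.

Differentiating (\ref{eq:curve}) gives $k\bar\pi(\beta)=\partial_xR/(D\partial_DR)$ at $(1,\beta,\delta)$, which is (\ref{eq:renorm}). Every path has positive length, so the denominator satisfies $D\partial_DR\geq R=1$. For the same reason the numerator strictly increases when $D$ is raised from $\delta$ to $1$. This proves (\ref{eq:strict}).

If $k=1$, then $i\leq\ell$ on every path, and the all-zero branch gives $D\partial_DR-\partial_xR\geq D$. Therefore
\[
\frac{\bar\pi(\beta)}{1-\bar\pi(\beta)}\leq\frac{\partial_xR(1,\beta,\delta)}{\delta}\leq\partial_xR(1,\beta,1).\qedhere
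\]
\end{proof}

\textbf{Remark:} Formula (\ref{eq:renorm}) uses the same enumerator as (\ref{eq:viterbi}). It evaluates that enumerator at $D=\delta$, where it always converges, and divides by the mean time between visits of the error path to the zero state. For $k=1$, the last assertion and Theorem~\ref{thm:cc} show that our bound on $P_N^*$ is at most half of (\ref{eq:viterbi}).

\begin{example}\label{ex:57}
Consider the binary $(2,1,2)$ systematic encoder used as the running example in \cite{LHL16}. Its input-output WAM is
\[
\Lambda(x,y)=\begin{pmatrix}1&xy^2&0&0\\0&0&y&xy\\xy^2&1&0&0\\0&0&xy&y\end{pmatrix}.
\]
The bound (\ref{eq:viterbi}) equals $2\beta^5(1-\beta-\beta^2)/(1-2\beta)^2$ for $\beta<\frac12$ and is infinite otherwise. We have
\begin{align*}
&\det(I-D\Lambda)\\
&\quad=(1-D)\big(1-Dy-D^2y-D^3y^2(x^2-1)\big)\\
&\qquad-D^3x^2y^5\big(1+Dy(x^2-1)\big).
\end{align*}
So $\lambda=\lambda(1,\beta)$ is the largest root of $\lambda^3-(1+\beta)\lambda^2+\beta-\beta^5$, and implicit differentiation gives
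\[
\bar\pi(\beta)=\frac{2\beta^2\big((1+\beta^3)\lambda-1+\beta^4\big)}{\lambda^3(3\lambda-2-2\beta)}.
\]
Some rounded values follow.
\[
\begin{array}{c|cccc}
\beta&0.3&0.4&0.5&1\\ \hline
\bar\pi(\beta)&0.0174&0.118&0.281&0.5\\
\text{bound (\ref{eq:viterbi})}&0.0185&0.225&\infty&\infty
\end{array}
\]
For so small a code the two differ noticeably only where any Bhattacharyya estimate is loose. Sec.~IV gives codes for which the difference is decisive.\hfill$\Box$
\end{example}

\subsection{The MacWilliams Identity for Error Rates}

Let $0<k<n$. Suppose that $\cC$ and $\cC^\perp$ have minimal systematic encoders with complementary information positions and dual constraint codes, as in \cite[Sec.~III-B]{LHL16}. All states of a minimal encoder are reachable. The input-parity WAM $\Lambda^{IP}(x,y)$ marks information symbols by $x$ and parity symbols by $y$, so that $\Lambda(x,y)=\Lambda^{IP}(xy,y)$. Write
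\[
y^*=\frac{1-y}{1+(q-1)y}.
\]
Taking the coefficient of $D$ in \cite[Theorem~10]{LHL16} gives
\begin{align}
\Lambda^{IP}_{\cC^\perp}(x,y)=\ &q^{-k}(1+(q-1)y)^k(1+(q-1)x)^{n-k}\notag\\
&\cdot\cF\,\Lambda^{IP}_\cC(y^*,x^*)\,\cF^{-1}, \label{eq:LHL}
\end{align}
where $\cF$ is the Fourier transform on $\mF_q^m$. Let $\lambda^{IP}_\cC$ be the Perron eigenvalue of $\Lambda^{IP}_\cC$, and put
\begin{align*}
\bar\pi^I_\cC(y)&=\frac1k\,x\,\partial_x\log\lambda^{IP}_\cC(x,y)\Big|_{x=y},\\
\bar\pi^P_\cC(y)&=\frac1{n-k}\,y\,\partial_y\log\lambda^{IP}_\cC(x,y)\Big|_{x=y}.
\end{align*}
Then $\bar\pi^I_\cC=\bar\pi$. The proof of Theorem~\ref{thm:cc} shows that $\bar\pi^P_\cC(\beta)$ is the limiting error rate of the same decoder on the parity symbols.

\begin{theorem}\label{thm:mac}
For such a pair of encoders and $0<\beta<1$, the error rates of the resampling decoders satisfy
\begin{align}
\frac{\bar\pi^I_{\cC^\perp}(\beta)}{1-\beta^*}+\frac{\bar\pi^P_\cC(\beta^*)}{1-\beta}=\frac{q-1}{q}. \label{eq:mac}
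\end{align}
The same holds with $I$ and $P$ exchanged.
\end{theorem}
\begin{proof}
Take the logarithm of the spectral radius on both sides of (\ref{eq:LHL}), and apply $x\partial_x/(n-k)$ at $x=y=\beta$. This gives
\[
\bar\pi^I_{\cC^\perp}(\beta)=\frac{(q-1)\beta}{1+(q-1)\beta}+\frac{\beta}{\beta^*}\frac{d\beta^*}{d\beta}\,\bar\pi^P_\cC(\beta^*).
\]
Now use
\[
1-\beta^*=\frac{q\beta}{1+(q-1)\beta},\qquad\frac{\beta}{\beta^*}\frac{d\beta^*}{d\beta}=-\frac{1-\beta^*}{1-\beta}.
\]
Applying $y\partial_y/k$ instead gives the other identity.
\end{proof}

Thus the error rate of the dual code on a good channel is determined by an error rate of the code itself on a bad channel.

\section{Exact Error Rates for Quantum Convolutional Codes}

\subsection{Pauli Channels and Stabilizer Codes}

We ignore phases and identify $\{I,X,Y,Z\}$ with $\cA=\mF_2^2$. A Pauli channel is then an additive noise channel on $\cA$. The depolarizing channel with error rate $0<p<3/4$ is the $4$-ary symmetric channel with $\epsilon=p/3$, so it is admissible with
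\begin{align}
\beta=2\sqrt{p(1-p)/3}+2p/3. \label{eq:depol}
\end{align}

An $[[n,k;c]]$ EA stabilizer code is defined by a Clifford encoder $U$. It acts on $k$ logical qubits, $n-k-c$ ancillas in the state $\ket0$, and the sender's halves of $c$ maximally entangled pairs. The receiver's halves are noiseless, and $c=0$ gives an ordinary stabilizer code. For a logical Pauli operator $L\in\cA^k$, let
\[
\cC_L=\big\{U(L\otimes S\otimes I^{\otimes c})U^\dag:\ S\in\{I,Z\}^{\otimes(n-k-c)}\big\}.
\]
The union $\cC$ of these sets is the group of errors with trivial syndrome. The syndrome of any error identifies its coset modulo $\cC$. An element of $\cC_L$ acts as $L$ on the encoded qubits, and we write $\cC_0$ for the subgroup with trivial $L$.

\begin{theorem}\label{thm:quantum}
On an admissible Pauli channel, every EA stabilizer code has a recovery, consisting of syndrome measurement and a randomized Pauli correction, that leaves the logical error $L$ with probability exactly $g_{\cC_L}(\beta)/g_\cC(\beta)$. Its entanglement fidelity is
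\begin{align}
F=\frac{g_{\cC_0}(\beta)}{g_\cC(\beta)}. \label{eq:fid}
\end{align}
For depolarizing noise of rate $p$, the resulting logical channel equals the one obtained by post-selecting on the trivial syndrome at the rate $p'=3\beta/(1+3\beta)$.
\end{theorem}
\begin{proof}
Let $\bfe$ be the channel error. The receiver learns the coset $\bfe+\cC$ and draws a uniform element $\bfr$ of it. Then $\bfa=\bfr-\bfe$ is uniform on $\cC$ and independent of $\bfe$. In other words, $\bfr$ is the output of the classical additive channel with input $\bfa$. The receiver runs the resampling decoder on $\bfr$, obtains $\hat\bfa$, and applies the Pauli operator $\hat\bfa-\bfr$. The remaining error is $\hat\bfa-\bfa$, whose distribution is given by Theorem~\ref{thm:exact}. Summing over $\cC_L$ gives the first claim. The entanglement fidelity of a Pauli channel is the probability of the identity, which gives (\ref{eq:fid}).

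At the rate $p'$, an error $\bfe$ has probability proportional to $(p'/(3-3p'))^{\wt{\bfe}}=\beta^{\wt{\bfe}}$. Conditioning on $\bfe\in\cC$ yields the distribution (\ref{eq:exact}).
\end{proof}

For $c=0$, the Hamming enumerators $g_{\cC_0}$ and $g_\cC$ are those of Shor and Laflamme \cite{SL97}. They are known to describe error \emph{detection} \cite{ABKL00}; see \cite{EWB24} for thresholds under post-selection. By Theorem~\ref{thm:quantum} they also describe a form of error \emph{correction}, in which nothing is discarded. Let $F_{\mathrm{post}}(p)$ be the post-selected fidelity under depolarizing noise, and let $F^*(p)$ be the fidelity of the best syndrome-based Pauli correction. The reduction in the proof turns (\ref{eq:sandwich}) into
\[
F_{\mathrm{post}}(p')\leq F^*(p)\leq F_{\mathrm{post}}(p).
\]

\begin{example}
(Shor codes.)
Take $a$ blocks of $b$ qubits. The stabilizer is generated by $Z\otimes Z$ on two qubits of one block and by $X^{\otimes2b}$ on two blocks. Put
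\[
e_\pm=\tfrac12\big((1+\beta)^b\pm(1-\beta)^b\big),\qquad h=2^{b-1}\beta^b .
\]
In one block, $e_+$ and $e_-$ count the operators with no $X$ part and with even and odd $Z$ part. The number $h$ counts those with full $X$ part and a given $Z$ parity. Hence, for depolarizing noise,
\[
F=\frac{(e_++h)^a+(e_+-h)^a}{2\big((e_++h)^a+(e_-+h)^a\big)}.
\]
Let $a=2^b$ and $b\to\infty$. If $\beta<\frac13$, then $ah/e_+\to0$ and $a(e_+-e_-)/e_+\to\infty$, so $F\to1$. However, the $b^a$ operators with one $Z$ in each block are irreducible logical operators. So the union bound in Proposition~\ref{prop:irr} is at least $(b\beta)^a$, which tends to infinity at every positive noise rate.\hfill$\Box$
\end{example}

\begin{example}
(The surface code.)
Consider the planar surface code of distance $\ell$ under independent bit flips of rate $\epsilon$, with perfect syndromes. The same reduction applies with $\cA=\mF_2$. The qubits are the edges of a square grid with $\ell$ rows and $\ell+1$ columns of vertices, whose first and last columns are contracted to vertices $u$ and $v$. The group $\cC$ consists of the edge sets with even degree at all other vertices, and $\cC_0$ of those with even degree everywhere. By the high-temperature expansion, $g_{\cC\setminus\cC_0}(\beta)/g_{\cC_0}(\beta)$ is the correlation $\langle\sigma_u\sigma_v\rangle$ of the pure Ising model with $\tanh J=\beta$.

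This correlation is the probability that $u$ and $v$ are connected in the associated random-cluster model \cite{Gri06}. The critical point of the square lattice is $\tanh J=\sqrt2-1$ \cite{Ons44}. Below it, the center of a wired box of radius $t$ is connected to the boundary with probability at most $e^{-\kappa t}$, for some $\kappa>0$ \cite{DRT19}. A connection from $u$ to $v$ meets one of the $\ell$ vertices of a middle column. Comparison with wired boxes around these vertices, together with (\ref{eq:Pstar}), gives
\[
P^*\leq\tfrac12\,\ell\,e^{-\kappa(\lfloor\ell/2\rfloor-1)}\qquad\text{if }\beta<\sqrt2-1 .
\]
So the optimal threshold is at least $\frac12\big(1-\sqrt{2\sqrt2-2}\big)\approx4.49\%$. Counting self-avoiding paths gives $3.73\%$, while the numerical value is near $10.9\%$ \cite{DKLP02}.\hfill$\Box$
\end{example}

\subsection{Quantum Convolutional Codes}

An $(\!(n,k,c,m)\!)$ EA-QCC with $k\geq1$ is defined by a Clifford seed transformation $U$ on $m+n$ qubits \cite{PTO09,WHB14,LHL16}. The vertices of its state diagram are the memory operators $M\in\cA^m$. For each $L\in\cA^k$ and $S\in\{I,Z\}^{\otimes(n-k-c)}$, there is a branch from $M$ to $M'$ with physical output $P\in\cA^n$, where
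\begin{align}
P\otimes M'=U(M\otimes L\otimes S\otimes I^{\otimes c})U^\dag. \label{eq:qstate}
\end{align}
The $(M,M')$ entry of the input-output WAM $\Lambda(x,y)$ is the sum of $x^{\wt L}y^{\wt P}$ over these branches.

We apply $U$ to $N$ frames and also transmit the final memory qubits. Each initial memory qubit is either an ancilla or half of an entangled pair. Let $\cM$ be the group generated by $Z$ on the initial memory qubits that are ancillas, and put
\[
W_N(x,y)=\sum_{M\in\cM}\ \sum_{M'\in\cA^m}\bra M\Lambda(x,y)^N\ket{M'}\,y^{\wt{M'}} .
\]
Let $\Sigma$ be the set of memory operators reachable from the identity, and let $\lambda(x,y)$ be the spectral radius of $\Lambda(x,y)$ restricted to $\Sigma$. Define $\bar\pi$ by (\ref{eq:pibar}), and define $\Wf$ as before.

\begin{theorem}\label{thm:qcc}
Use an EA-QCC on the depolarizing channel with the recovery of Theorem~\ref{thm:quantum}. For a fixed seed, the correction is computed with $O(N)$ arithmetic operations and random draws. The weight of the remaining logical error has the probability generating function $W_N(x,\beta)/W_N(1,\beta)$.

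If moreover $\cM\subset\Sigma$, then the expected fraction of logical qubits in error tends to $\bar\pi(\beta)$, and this limit satisfies (\ref{eq:renorm}) and (\ref{eq:strict}).
\end{theorem}
\begin{proof}
The $N$ frames form an EA stabilizer code of length $Nn+m$. Its encoder is unitary, so the elements of its group $\cC$ correspond bijectively to the paths of length $N$ that start in $\cM$. A path gives the physical operator $P_1\otimes\dots\otimes P_N\otimes M_{N+1}$ and the logical operator $L_1\otimes\dots\otimes L_N$. Thus $W_N$ enumerates $\cC$ by logical and physical weight, and Theorem~\ref{thm:quantum} gives the generating function.

The syndrome specifies the error on each entangled input and the $X$ part of the error on each ancilla, pulled back through the encoder. Choosing the other input components uniformly and encoding once produces the word $\bfr$. The two sampling steps are performed on the trellis as in Theorem~\ref{thm:cc}.

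By (\ref{eq:qstate}), $M'$ is an $\mF_2$-linear function of $(M,L,S)$. So Lemma~\ref{lem:prim} holds on $\Sigma$ with the same proof. If $\cM\subset\Sigma$, all paths stay in $\Sigma$. The expected logical weight in frame $j$ is then (\ref{eq:local}), with the two boundary vectors replaced by other fixed nonzero nonnegative vectors. By (\ref{eq:PF}) this does not change the limit. Finally, the proofs of (\ref{eq:renorm}) and (\ref{eq:strict}) use only Lemma~\ref{lem:prim}, the all-zero branch, and a branch from the zero state with nonzero input weight. All three are available here.
\end{proof}

\textbf{Remark:} The condition $\cM\subset\Sigma$ is automatic if every memory operator is reachable, or if the memory starts in $m$ entangled pairs. The encoder may be catastrophic or recursive, and the code may be degenerate.

\section{Conclusion}

On admissible channels, the terms of a weight generating function at the Bhattacharyya parameter are proportional to the error probabilities of an explicit decoder. For classical and quantum convolutional codes, under the hypotheses of Theorems~\ref{thm:cc} and \ref{thm:qcc}, this makes the logarithmic derivative of the Perron eigenvalue of the WAM an exact error rate. It improves (\ref{eq:viterbi}) at every noise level. For dual systematic encoders, the MacWilliams identity of \cite{LHL16} becomes the linear relation (\ref{eq:mac}) between error rates.

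Several questions remain. We do not know whether the Viterbi decoder always has an error rate of at most $\bar\pi(\beta)$. Example~\ref{ex:fail} shows that Theorem~\ref{thm:exact} needs some hypothesis on the channel, but we have not shown that admissibility is necessary. We also do not settle the question of \cite{HKMU26}, whether the erasure channel with the same $\beta$ maximizes the conditional entropy of each individual bit.

\end{document}
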